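# Completing slice weighted average regression: where the information lost by slicing goes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slice weighted average regression (SWAR) estimates dimension reduction directions from least squares slopes fitted within slices of the response. We ask how much information slicing removes from the slopes, and where it goes. Under an integrability condition, the slopes lose all of their information as the slices are refined, however they are weighted. The information moves into the covariance matrices that least squares reports for those slopes. Adding these matrices back gives a closed-form estimator whose information is the sum of a slope term, a slice mean term and a slice variance term. Under the usual design conditions and a zero-skewness condition, no smooth method based on the first two slice moments has a smaller asymptotic variance, for any link and any number of directions. For normal predictors, the number and size of the slices may diverge at arbitrary rates, and the eigenvalues give chi-squared confidence regions without smoothness assumptions. A polynomial version attains the semiparametric efficiency bound with one eigendecomposition.

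**Keywords:** Asymptotic variance, dimension reduction, influence functions, ordinary least squares, sliced inverse regression.

## 1 Introduction

A regression with many predictors can be plotted and modelled more easily when the response depends on only a few linear combinations of them. For $Y\in\mathbb R$ and $X\in\mathbb R^p$, the model of Li (1991) is
$$Y=f(B^\top X,\varepsilon),\tag{1}$$
where $f$ is unknown, $B$ is $p\times K$, and $\varepsilon$ is independent of $X$. We take $\mathcal S=\operatorname{span}(B)$ to be the central subspace, so that no smaller subspace is sufficient. Throughout, the data are independent copies of $(Y,X)$, $p$ is fixed, and $K$ is known with $1\le K<p$.

Estimators of $\mathcal S$ include ordinary least squares (OLS; Li and Duan, 1989), sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE; Cook and Weisberg, 1991), principal Hessian directions (pHd; Li, 1992) and directional regression (Li and Wang, 2007). Their ranking depends on the link, which has motivated hybrids chosen by resampling (Ye and Weiss, 2003).

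Masioti, Davies, Shaker and Prendergast (2022) proposed SWAR, which combines OLS slopes computed within slices. They derived its asymptotic variance for $K=1$ and used the instability of each slope to down-weight its slice. In their single-index simulations SWAR preferred few slices, whereas SIR improved with many. This raises the question of what slicing does to the information in a slope. We show that the variability of the slopes, which those weights treat as a nuisance, holds the missing information. Restoring it gives an estimator that is at least as good as each of the methods above.

Section 2 reviews earlier work and Section 3 defines the estimator. Section 4 gives its influence function and proves its optimality. Section 5 treats many slices, confidence regions and full efficiency. A discussion follows in Section 6, and the longer proofs are in the Appendix.

## 2 Dimension reduction methods

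Let $\mu=E(X)$ and $\Sigma=\operatorname{Var}(X)\succ0$. We use two standard conditions, both satisfied by a normal $X$.

**Condition 1.** $E(X\mid B^\top X)$ is affine in $B^\top X$.

**Condition 2.** $\operatorname{Var}(X\mid B^\top X)$ is constant.

Put $q=p-K$. Choose the basis $B$ and a $p\times q$ matrix $C$ so that $L=(B,C)$ satisfies $L^\top\Sigma L=I$. Let $T=B^\top(X-\mu)$ and $U=C^\top(X-\mu)$. Under (1) and the two conditions,
$$E(U\mid Y,T)=0,\qquad E(UU^\top\mid Y,T)=I_q.\tag{2}$$
If $X$ is normal, then $U$ is standard normal and independent of $(Y,T)$.

An estimate near $\mathcal S$ can be written uniquely as $\operatorname{span}(B+C\hat\Delta)$, with $\hat\Delta$ of size $q\times K$. Write $P_n$ for a sample average. The estimator has *influence function* IF if $E(\mathrm{IF})=0$ and $\hat\Delta=P_n\mathrm{IF}+o_P(n^{-1/2})$. Its asymptotic variance is then $\mathrm{ASV}=\operatorname{Var}(\operatorname{vec}\mathrm{IF})$. When $\mathrm{ASV}=J^{-1}\otimes I_q$, we say that it has *information* $J$.

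### 2.1 Slice weighted average regression

Let the intervals $S_1,\dots,S_H$ partition the range of $Y$, and put $p_h=P(Y\in S_h)$. Within slice $h$, let $\Sigma_h$ be the covariance matrix of $X$, $b_h$ the population OLS slope, $e$ the OLS residual and $\sigma_h^2$ its variance. SWAR returns the leading $K$ eigenvectors of $\sum_hw_h\hat b_h\hat b_h^\top$.

With the slice proportions as weights, this is also the response-conditional least squares estimator of Klock, Lanteri and Vigogna (2021). They proved concentration bounds that track the number of slices.

### 2.2 Efficiency of related methods

Cook and Ni (2005, 2006) constructed optimal minimum discrepancy estimators from slice means and from within-slice covariances of $X$ with $Y$. Portier and Delyon (2011) optimized the transformation of the response within first-order and second-order families of matrices.

Two methods are especially close to ours. Likelihood acquired directions (LAD; Cook and Forzani, 2009) combines slice means and variances by maximizing a normal inverse regression likelihood over a Grassmann manifold. Yao, Nandy, Lindsay and Chiaromonte (2019) take eigenvectors of a Fisher information matrix, estimated by density smoothing.

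Ma and Zhu (2013) derived the semiparametric efficiency bound. They attained it without Conditions 1 and 2, using smoothness assumptions, kernel estimates, a pilot estimator and nonlinear estimating equations.

## 3 Completed slice weighted average regression

Until Section 5 the slices are fixed, and we use the following assumption.

**Assumption 1.** $(Y,X)$ has finite fourth moments. For each $h$, $p_h>0$ and the covariance matrix of $(Y,X)$ given $Y\in S_h$ is nonsingular.

For a slice of $n_h$ observations, the textbook formula for the covariance of the fitted slope is $\sigma_h^2\Sigma_h^{-1}/n_h$. We add $n_h$ times this matrix to $b_hb_h^\top$, divide by $\sigma_h^2$, and define
$$\mathbf J=\sum_{h=1}^Hp_h\left(\frac{b_hb_h^\top}{\sigma_h^2}+\Sigma_h^{-1}\right)-\Sigma^{-1}.\tag{3}$$
Let $m_h$ and $V_h$ be the mean and covariance matrix of $T$ in slice $h$.

**Lemma 1.** Under Conditions 1 and 2 and Assumption 1, $b_h=Ba_h$ for some $a_h\in\mathbb R^K$, and $\mathbf J=BJB^\top$, where
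$$J=\underbrace{\sum_hp_h\frac{a_ha_h^\top}{\sigma_h^2}}_{J_{\rm slope}}+\sum_hp_hm_hm_h^\top+\sum_hp_h(I-V_h)V_h^{-1}(I-V_h).\tag{4}$$

*Proof.* By (2), within each slice $U$ has covariance matrix $I$ and is uncorrelated with $(Y,T)$. Hence $b_h\in\mathcal S$ and $\Sigma_h^{-1}=BV_h^{-1}B^\top+CC^\top$. Also $\Sigma^{-1}=BB^\top+CC^\top$. Now use
$$V_h^{-1}-I=(I-V_h)+(I-V_h)V_h^{-1}(I-V_h),\qquad \sum_hp_h(I-V_h)=\sum_hp_hm_hm_h^\top.\quad\square$$

The three terms in (4) are a SWAR matrix, the SIR matrix and a reweighted SAVE matrix. Each is positive semidefinite, so the range of $\mathbf J$ contains every direction found by any of the three methods.

We call the sample version *completed SWAR*, or SWAR$_C$. Sample variances use the number of observations as divisor.

**Step 1.** Slice the data on the response.

**Step 2.** Fit OLS in each slice, and record $\hat b_h$, $\hat\sigma_h^2$ and $\hat\Sigma_h$.

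**Step 3.** Form $\hat{\mathbf J}$ from (3), using these estimates, $\hat\Sigma$ and $\hat p_h=n_h/n$.

**Step 4.** Return the eigenvectors $\hat\gamma_1,\dots,\hat\gamma_K$ of $\hat{\mathbf J}\hat\Sigma$ with the largest eigenvalues $\hat\lambda_1,\dots,\hat\lambda_K$, chosen to be $\hat\Sigma$-orthonormal.

**Remark 1.** Step 4 amounts to standardizing the predictors and transforming the eigenvectors back, as in SIR. The method is therefore affine equivariant. For $H=1$ it is OLS.

## 4 Influence functions and asymptotic variances

### 4.1 The best slice weights

We first determine how much can be achieved by weighting alone.

**Theorem 1.** Suppose that Conditions 1 and 2 and Assumption 1 hold, and that $J_{\rm slope}\succ0$. If the SWAR weights converge in probability to positive constants $w_h$, then
$$\mathrm{ASV}\succeq J_{\rm slope}^{-1}\otimes I_q,$$
with equality for $w_h\propto p_h/\sigma_h^2$.

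The bound applies to the influence-based weights of Masioti et al. whenever these have positive limits. The proof is in Appendix B.

The next lemma describes what happens as the slices are refined. Define
$$J_\infty=E\{\operatorname{Var}(T\mid Y)^{-1}\}-I_K.$$
We call $J_\infty$ *finite* if the inverse exists almost surely and is integrable.

**Lemma 2.** Under Conditions 1 and 2, consider nested slicings that satisfy Assumption 1 and together generate $\sigma(Y)$ up to null sets. Then $J$ is nondecreasing. If $J_\infty$ is finite, then
$$J\to J_\infty\qquad\text{and}\qquad J_{\rm slope}\to0.$$

The proof is also in Appendix B. By Theorem 1, no choice of positive limiting weights prevents the asymptotic variance of SWAR from diverging along such a sequence.

### 4.2 Influence function and optimality of the completed estimator

For $Y\in S_h$, let
$$s=\frac{a_he}{\sigma_h^2}+T-V_h^{-1}(T-m_h).\tag{5}$$

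**Theorem 2.** Suppose that Conditions 1 and 2 and Assumption 1 hold, and that $J\succ0$. Then SWAR$_C$ has
$$\mathrm{IF}=Us^\top J^{-1},\qquad \mathrm{ASV}=J^{-1}\otimes I_q.$$

Thus the matrix whose eigenvectors we take is also the information matrix of those eigenvectors. In particular, (4) is an exact decomposition of information. The proof is in Appendix B.

To compare SWAR$_C$ with other methods, let $m(Y,X)$ be a finite vector with entries of the form $\varphi(Y)\pi(X)$. Here each $\pi$ is a polynomial of degree $d\le2$, and $E\{\varphi(Y)^2(1+\|X\|^{2d})\}<\infty$.

A *second-order estimator* is a $K$-dimensional subspace $\Phi(P_nm)$, where $\Phi$ is differentiable at $Em(Y,X)$ and
$$\Phi\{Em(Y,AX+x_0)\}=A^{-\top}\mathcal S\quad\text{for all }(A,x_0)\text{ near }(I,0).\tag{6}$$
Requirement (6) says only that the method remains Fisher consistent after a small affine change of the predictors. The estimator *uses the slice moments* if $m$ consists of the entries of
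$$1(Y\in S_h)\,(1,Y,X^\top)^\top(1,Y,X^\top),\qquad h=1,\dots,H.$$

OLS, SIR, SAVE, directional regression, SWAR, SWAR$_C$ and fixed hybrids of them are of this kind whenever their population matrices have rank $K$. Under the same proviso and the moment condition, response-based pHd is a second-order estimator.

**Theorem 3.** Suppose that Conditions 1 and 2 hold and that all third moments of $U$ given $T$ vanish, as they do for normal $X$.

(a) Under Assumption 1, every second-order estimator that uses the slice moments has
$$\mathrm{ASV}\succeq J^{-1}\otimes I_q.$$
Equality holds only if it has the same influence function as SWAR$_C$.

(b) If $J_\infty$ is finite, every second-order estimator has $\mathrm{ASV}\succeq J_\infty^{-1}\otimes I_q$.

In each part, the existence of such an estimator implies that the inverse exists.

The proof is in Appendix C.

**Remark 2.** Without the slope term, $Us^\top$ is the score underlying LAD, and its optimality when $X$ is normal within each slice is a likelihood property. Theorems 2 and 3 do not require normality within slices, and the bound is attained without numerical optimization.

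### 4.3 Some examples

Take $K=1$.

*Case 1: The normal linear model.* Let $X$ be normal and $Y=\rho T+(1-\rho^2)^{1/2}\varepsilon$, with $\varepsilon\sim N(0,1)$ and $0<\rho<1$. The quantity $V_h^{-1}+a_h^2/\sigma_h^2$ is the reciprocal of the residual variance of $T$ on $Y$, and that variance is $1-\rho^2$ in every slice. Hence $J=\rho^2/(1-\rho^2)$ for every slicing, and the information of OLS is conserved exactly.

With $\tau_h=\operatorname{Var}(Y\mid Y\in S_h)$, the share left in the slopes is
$$\frac{J_{\rm slope}}J=\sum_h\frac{p_h\tau_h}{1-\rho^2+\rho^2\tau_h}.$$
For $\rho^2=1/2$, this is about 53% with two equally probable slices and 17% with five.

*Case 2: Comparison with SIR.* If $\nu=\sum_hp_hm_h^2>0$, the information of SIR is (see Prendergast, 2005)
$$\frac{\nu}{1-\nu}=\Big(\sum_hp_hV_h\Big)^{-1}-1.$$
That of SWAR$_C$ is $\sum_hp_hV_h^{-1}-1+J_{\rm slope}$. It is strictly larger unless all slice slopes vanish and all slice variances agree.

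*Case 3: Symmetric dependence.* If $(Y,T)$ and $(Y,-T)$ have the same distribution, then $a_h=m_h=0$, and OLS, SIR and SWAR all fail. SWAR$_C$ has information $\sum_hp_h(1-V_h)^2/V_h$.

## 5 Some applications of the information matrix

In this section $X$ is normal and $Y$ has a continuous distribution function. The ordered sample is cut into $H$ slices of $c$ observations, so that $n=Hc$. We no longer use Assumption 1, and $Y$ need not have any moments.

### 5.1 Choosing $H$, and confidence regions

SIR tolerates very small slices under regularity conditions on the inverse regression curve (Hsing and Carroll, 1992). The SAVE matrix needs further regularity, a bias correction and a restricted slice size to be root-$n$ consistent (Li and Zhu, 2007). For the SWAR$_C$ subspace we need only the usual coverage condition of SAVE, and that the estimator is defined.

**Condition 3.** There is no $v\ne0$ such that $\operatorname{Var}(T\mid Y)v=v$ almost surely.

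Let $d^2(\gamma,\mathcal S)=\min_{b\in\mathcal S}(\gamma-b)^\top\hat\Sigma(\gamma-b)$. For $\gamma=\hat\gamma_k$, this is one minus the squared sample multiple correlation between $\hat\gamma_k^\top X$ and $B^\top X$.

**Theorem 4.** Suppose that Condition 3 holds, that $H\to\infty$ and $c\to\infty$ at any rates, and that $P(\min_h\hat\sigma_h^2>0)\to1$. Then there are an $\eta>0$, random $K\times K$ matrices $\Gamma_n$ with $P(\Gamma_n\succeq\eta I)\to1$, and standard normal $q\times K$ matrices $\mathcal N_n$ independent of $\Gamma_n$, such that:

(a) $\sqrt n\,\hat\Delta\,\Gamma_n^{1/2}=\mathcal N_n+o_P(1)$;

(b) $n\sum_{k=1}^K\hat\lambda_k\,d^2(\hat\gamma_k,\mathcal S)\to\chi^2_{Kq}$ in distribution;

(c) if $J_\infty$ is finite, then $\Gamma_n\succeq J_\infty-o_P(1)I$.

The proof is in Appendix D. The condition on $\hat\sigma_h^2$ holds whenever $(Y,X)$ has a density.

By (a), (c) and Theorem 3(b), this one estimator is asymptotically at least as precise as every second-order estimator. This includes estimators whose slices or response transformations are tailored to the true link.

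Part (b) gives a confidence region, consisting of the subspaces for which the statistic is below a chi-squared quantile. It remains valid at faster rates of convergence. For example, when $K=1$ and $Y=\exp(T)$, the proof gives $\Gamma_n\to\infty$ in probability, so $\hat\Delta=o_P(n^{-1/2})$.

### 5.2 Polynomial terms and full efficiency

The bound in Theorem 3 can be passed by using higher moments in the same construction. List the monomials in $X$ of degrees $1$ to $r$. Let $\hat C_h$ be their covariance matrix in slice $h$, and let $\hat D_h$ be the slice average of their Jacobian. In Step 3, use
$$\hat{\mathbf J}_r=\frac1H\sum_{h=1}^H\hat D_h^\top\hat C_h^{-1}\hat D_h-\hat\Sigma^{-1}.\tag{7}$$
Up to the factor $\hat\sigma_h^2/c$, each summand is the reported covariance matrix of the average gradient of a polynomial least squares fit in the slice. Motivated by Lemma 2, we have dropped the slopes altogether.

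**Theorem 5.** Let $H,r\to\infty$ with $r\log(rH)=o(\log n)$. Then conclusions (a) and (b) of Theorem 4 hold for the estimator based on (7) in every model (1), without Condition 3.

Suppose in addition that $Y$ given $T=t$ has a density $g(y\mid t)$ that is continuously differentiable in $t$. Put $\ell=\nabla_t\log g(Y\mid T)$. If $\mathcal I=E(\ell\ell^\top)$ is finite, then $\mathcal I\succ0$ and
$$\sqrt n\operatorname{vec}\hat\Delta\to N(0,\mathcal I^{-1}\otimes I_q)\quad\text{in distribution}.$$

In our coordinates the efficient score of Ma and Zhu (2013, equation (2.2)) is $\operatorname{vec}(U\ell^\top)$, so this variance is the semiparametric bound. The sequences $H$ and $r$ do not depend on the model. The proof is in Appendix E.

## 6 Discussion

Slicing transfers information from least squares slopes to their reported covariance matrices. Reweighting the slopes cannot reverse the transfer. Keeping both parts gives an optimal combination of SWAR, SIR and SAVE, with no mixing parameter to choose.

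Our results are asymptotic with $p$ fixed, and we have not studied finite-sample performance. The degree allowed in Theorem 5 grows slowly, so that result is mainly of theoretical interest unless $p$ is small. The influence function in Theorem 2 is unbounded, so SWAR$_C$ does not provide the protection against outliers sought by Masioti et al. Theorems 1 and 2 provide benchmarks for measuring what such protection costs.

## Appendix A. Two tools

We work in the coordinates $(T,U)$, which affine equivariance permits for SWAR$_C$ and for (7). Block subscripts 1 and 2 refer to $T$ and $U$.

### A.1 A least squares identity

The following device is the one behind score matching (Hyvärinen, 2005) and moment bounds for Fisher information (Jarrett, 1984).

Let $Q$ be a distribution. Let $\mathcal L$ be a finite-dimensional space of functions $\chi(y,x)$, polynomial in $x$, on which $Q\chi^2$ is positive definite. The *representer* is the unique vector $\psi$ with entries in $\mathcal L$ such that
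$$Q(\psi\chi)=Q(\nabla_x\chi)\qquad\text{for all }\chi\in\mathcal L.$$
Put $M(Q,\mathcal L)=Q(\psi\psi^\top)$. For any vector $\phi$ with entries in $\mathcal L$ and Jacobian $\dot\phi$, expanding the last term below gives
$$M(Q,\mathcal L)=Q(\dot\phi+\dot\phi^\top-\phi\phi^\top)+Q\{(\psi-\phi)(\psi-\phi)^\top\}.\tag{8}$$
In particular, $M$ is nondecreasing in $\mathcal L$.

Suppose that $\mathcal L$ consists of the functions that are affine in $(y,x)$ on each slice. Testing against $1$, $X$ and $Y$ shows that, on slice $h$,
$$\psi=\Sigma_h^{-1}\{X-E(X\mid Y\in S_h)\}-b_he/\sigma_h^2.$$
Hence $M$ is the sum in (3), and the same holds for the sample versions. Similarly, polynomials of degree at most $r$ in $x$ on each slice give the sum in (7), and globally affine functions of $x$ give $\Sigma^{-1}$.

For this last space, (8) with $Q=P_n$ and $\phi=Z=(T^\top,U^\top)^\top$ yields
$$\hat\Sigma^{-1}=2I-P_n(ZZ^\top)+O_P(n^{-1}).\tag{9}$$

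### A.2 Perturbation of eigenvectors

The next lemma allows the leading block to be unbounded.

**Lemma 3.** Let $M$ be a sequence of random symmetric matrices with blocks $D=M_{11}$, $F=M_{21}$ and $M_{22}$. Let the symmetric matrices $N$ converge in probability to a positive definite matrix. Suppose that $P(D\succeq\eta I)\to1$ for some $\eta>0$, that $FD^{-1/2}=O_P(n^{-1/2})$, and that either

(i) $M_{22}=o_P(n^{-1/2})$, or

(ii) $M_{22}=o_P(1)$ and $N_{21}=O_P(n^{-1/2})$.

Then, with probability tending to one, the leading $K$ eigenvectors of $MN$ span the columns of $G=(I,\hat\Delta^\top)^\top$, where
$$\hat\Delta D=F+o_P(n^{-1/2}).\tag{10}$$
If also $N\to I$, and eigenvectors and distances are normalized by $N$, then
$$\sum_{k\le K}\hat\lambda_kd^2(\hat\gamma_k,\mathcal S)=\operatorname{tr}(FD^{-1}F^\top)+o_P(n^{-1}).\tag{11}$$

*Proof.* Put $\Xi=M_{22}-FD^{-1}F^\top$, $G_0=(I,D^{-1}F^\top)^\top$ and $W=(-FD^{-1},I)$. Then
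$$M=G_0DG_0^\top+\operatorname{diag}(0,\Xi),\qquad WM=(0,\Xi).$$
Apply Weyl's inequality to $N^{1/2}MN^{1/2}$. The leading $K$ eigenvalues are bounded away from zero, and the others are $o_P(1)$. Each leading eigenvector satisfies
$$W\hat\gamma_k=\hat\lambda_k^{-1}(0,\Xi)N\hat\gamma_k=o_P(1).$$
Since $FD^{-1}=o_P(1)$, their span has the stated form with $\hat\Delta=o_P(1)$.

Write $MNG=G\Lambda$. The first block gives $\Lambda=DG_0^\top NG$. Multiplication by $W$ then gives
$$\hat\Delta D-F=\Xi(N_{21}+N_{22}\hat\Delta)(G_0^\top NG)^{-1}.$$
Under (i) or (ii), the right side is $o_P(n^{-1/2})+o_P(\|\hat\Delta\|)$. Multiplying by $D^{-1}$ shows that $\hat\Delta=O_P(n^{-1/2})$, and (10) follows.

Write the eigenvector matrix as $GO$, so that $OO^\top=(G^\top NG)^{-1}$. By (10), $DG_0^\top=DG^\top+o_P(1)$. Therefore
$$O\operatorname{diag}(\hat\lambda_k)O^\top=\Lambda(G^\top NG)^{-1}=D+o_P(1).$$
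The left side of (11) is consequently
$$\operatorname{tr}\big[(N_{22}-N_{21}N_{11}^{-1}N_{12})\hat\Delta\{D+o_P(1)\}\hat\Delta^\top\big],$$
and (10) completes the proof. $\square$

## Appendix B. Proofs for fixed slices

We use the matrix Cauchy–Schwarz inequality in the following form. If $E(\xi\zeta^\top)=I$, then $\Omega=E(\zeta\zeta^\top)$ is nonsingular and
$$E(\xi\xi^\top)=\Omega^{-1}+E\{(\xi-\Omega^{-1}\zeta)(\xi-\Omega^{-1}\zeta)^\top\}.\tag{12}$$

### B.1 Proof of Theorem 1

In the coordinates $(T,U)$, the first block of $\hat b_h$ converges to $a_h$. By (2) and the usual OLS expansion, the second block is
$$p_h^{-1}P_n\{1(Y\in S_h)Ue\}+o_P(n^{-1/2}).$$
Apply Lemma 3(i) to the SWAR matrix in these coordinates, with $N=L^\top L$. It gives $\mathrm{IF}=U\xi^\top$, where on slice $h$
$$\xi=\Big(\sum_jw_ja_ja_j^\top\Big)^{-1}\frac{w_h}{p_h}a_he.$$
By (2), $\mathrm{ASV}=E(\xi\xi^\top)\otimes I_q$.

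Let $\zeta=a_he/\sigma_h^2$ on slice $h$. Then $E(\xi\zeta^\top)=I$ and $E(\zeta\zeta^\top)=J_{\rm slope}$, so (12) gives the bound. For $w_h\propto p_h/\sigma_h^2$ we have $\xi=J_{\rm slope}^{-1}\zeta$, which gives equality. $\square$

### B.2 Proof of Theorem 2

By Appendix A.1 and (2), the population representer $\phi$ has blocks $T-s$ and $U$. Thus, for every $\chi$ that is affine in $(Y,T)$ on each slice,
$$E(s\chi)=E(T\chi-\nabla_T\chi).\tag{13}$$
In particular $E(sT^\top)=0$. Since $E\{(T-s)(T-s)^\top\}=J+I$, it follows that $E(ss^\top)=J$.

The coefficients of the sample representer are smooth functions of root-$n$ consistent moments. Hence the last term of (8), with $Q=P_n$ and this $\phi$, is $O_P(n^{-1})$. The Jacobian $\dot\phi$ is block diagonal. Subtracting (9) therefore gives
$$\hat{\mathbf J}_{11}=J+o_P(1),\qquad \hat{\mathbf J}_{21}=P_n(Us^\top)+O_P(n^{-1}),\qquad\hat{\mathbf J}_{22}=O_P(n^{-1}).$$
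Lemma 3 gives the influence function, and (2) gives its variance. $\square$

### B.3 Proof of Lemma 2

Monotonicity follows from (8). It also holds for
$$J^0=J-J_{\rm slope}=\sum_hp_hV_h^{-1}-I,$$
which corresponds to functions that are affine in $T$ alone on each slice.

Suppose that $J_\infty$ is finite, and put
$$s_\infty=T-\operatorname{Var}(T\mid Y)^{-1}\{T-E(T\mid Y)\}.$$
Conditioning on $Y$ shows that $E(s_\infty s_\infty^\top)=J_\infty$. It also shows that $s_\infty$ satisfies (13) for every square integrable $\chi=\alpha(Y)+\beta(Y)^\top T$ with $\beta$ integrable. Thus $s$ is an orthogonal projection of $s_\infty$, and $J^0\preceq J\preceq J_\infty$.

By martingale convergence, the matrix $V_h$ of the slice containing $Y$ tends almost surely to $\operatorname{Var}(T\mid Y)$. Fatou's lemma gives
$$\liminf v^\top J^0v\ge v^\top J_\infty v\quad\text{for every }v.$$
Hence $J^0$ and $J$ both tend to $J_\infty$, and their difference tends to zero. $\square$

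The statements about $J^0$ use only that each $V_h$ is nonsingular, since one can project directly onto the smaller space. When $K=1$ and $\operatorname{Var}(T\mid Y)=0$, Fatou's lemma gives $J^0\to\infty$.

## Appendix C. Proof of Theorem 3

The argument is an information inequality in the manner of Godambe (1960). By the delta method, IF is a linear function of $m-Em$. Each of its entries therefore has the form
$$\mathrm{IF}_{jk}=f_0(Y,T)+f_1(Y,T)^\top U+U^\top f_2(Y)U.$$
The three terms are square integrable, $f_2$ is symmetric, and $f_1$ is affine in $T$. In part (a), $f_1$ is affine in $(Y,T)$ on each slice.

Fix a $q\times K$ matrix $\Theta$ and consider the transformed predictors
$$T_\delta=T-\delta\Theta^\top U,\qquad U_\delta=U+\delta\Theta T.$$
Since $T_\delta+\delta\Theta^\top U_\delta=(I+\delta^2\Theta^\top\Theta)T$, their central subspace has coordinate $\Delta=\delta\Theta$. Differentiating (6) at $\delta=0$ and using (2), we obtain
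$$\Theta_{jk}=\frac{d}{d\delta}E\,\mathrm{IF}_{jk}(Y,T_\delta,U_\delta)\Big|_{\delta=0}=\operatorname{tr}\Big\{\Theta^\top E\Big(f_1T^\top-\frac{\partial f_1}{\partial T^\top}\Big)\Big\}.$$
The differentiation is legitimate because the integrand is a polynomial in $\delta$ with integrable coefficients.

In part (a), the inner expectation equals $E(f_1s^\top)$ by (13). By (2) and the vanishing third moments, this in turn equals $E(\mathrm{IF}_{jk}Us^\top)$. Since $\Theta$ is arbitrary,
$$E\{\operatorname{vec}(\mathrm{IF})\operatorname{vec}(Us^\top)^\top\}=I.$$
The variance of $\operatorname{vec}(Us^\top)$ is $J\otimes I_q$, so (12) proves (a), including the equality statement.

For (b), replace $s$ by $s_\infty$ from Appendix B.3. $\square$

## Appendix D. Proof of Theorem 4

Let $\mathcal F$ be generated by all the pairs $(y_i,t_i)$. The slices are $\mathcal F$-measurable. Given $\mathcal F$, the $u_i$ are independent and standard normal.

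*Step 1: Expansion.* Let $W_h$ be the residual sum of squares and products matrix of the predictors, regressed on $(1,Y)$ in slice $h$. By the Sherman–Morrison formula,
$$\hat M:=\hat{\mathbf J}+\hat\Sigma^{-1}=\frac1H\sum_hcW_h^{-1}.$$
Let $\tilde t_i$ be the residuals of the $t_i$ in these regressions, and put $A_h=\sum_{i\in h}\tilde t_i\tilde t_i^\top$. We work on the $\mathcal F$-measurable event that all $A_h$ are nonsingular, whose probability tends to one. Define
$$\Psi=\frac1H\sum_hcA_h^{-1},\qquad Z_h=\sum_{i\in h}u_i\tilde t_i^\top A_h^{-1/2},\qquad Q_h=c\,\Omega_h^{-1},$$
where $\Omega_h$ is the Schur complement of $A_h$ in $W_h$.

By Cochran's theorem, given $\mathcal F$ the matrices $Z_h$ and $\Omega_h$ are all independent. Each $Z_h$ is standard normal, and each $\Omega_h$ is Wishart with identity scale and $\nu=c-2-K$ degrees of freedom. The inverse Wishart moments (von Rosen, 1988) are
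$$E\Omega_h^{-1}=\frac{I}{\nu-q-1},\qquad E\Omega_h^{-2}=\frac{(\nu-1)I}{(\nu-q)(\nu-q-1)(\nu-q-3)}.$$
They give $E\|Q_h-I\|_F^2=O(1/c)$. Block inversion gives
$$\hat M_{11}=\Psi+\frac1H\sum_hA_h^{-1/2}Z_h^\top Q_hZ_hA_h^{-1/2},$$
$$\hat M_{21}=-\frac1H\sum_hQ_hZ_hA_h^{-1/2},\qquad\hat M_{22}=\frac1H\sum_hQ_h.$$

The second term of $\hat M_{11}$ is positive semidefinite, with conditional mean $O(1/c)\Psi$. Also $\hat M_{22}=I+o_P(1)$. By conditional independence,
$$E\bigg(\Big\|\frac1H\sum_h(Q_h-I)Z_hA_h^{-1/2}\Psi^{-1/2}\Big\|_F^2\,\bigg|\,\mathcal F\bigg)=\frac{O(1/c)}{H^2}\sum_h\operatorname{tr}(A_h^{-1}\Psi^{-1})=O\Big(\frac1{cn}\Big).$$

For $i$ in slice $h$, put $s_i=t_i-cA_h^{-1}\tilde t_i$. Define
$$\Gamma_n=\frac1n\sum_is_is_i^\top=P_n(TT^\top)-2I+\Psi=\Psi-I+o_P(1).$$
Subtracting (9), we obtain $\hat{\mathbf J}_{22}=o_P(1)$ and
$$\begin{aligned}\hat{\mathbf J}_{11}&=\Gamma_n+\Psi^{1/2}o_P(1)\Psi^{1/2}+o_P(1),\\ \hat{\mathbf J}_{21}&=\frac1n\sum_iu_is_i^\top+o_P(n^{-1/2})\Psi^{1/2}+O_P(n^{-1}).\end{aligned}\tag{14}$$

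*Step 2: Comparison with a fixed slicing.* Fix a finite slicing with positive probabilities. Its matrices $V_j$ are nonsingular because $T$ has a density. Let $\phi=V_j^{-1}(T-m_j)$ on its $j$th slice, and then set $\phi=0$ on every sample slice that straddles one of its cut points.

Only a proportion $O(1/H)$ of the observations is affected by this change. By Cauchy–Schwarz, the resulting change in $P_n(\dot\phi+\dot\phi^\top-\phi\phi^\top)$ is $o_P(1)$.

The modified $\phi$ is affine on each sample slice. Moreover, $\Psi$ is the matrix $M(P_n,\mathcal L)$ for the predictor $T$ and functions affine in $(Y,T)$ on each sample slice. Thus (8) and the law of large numbers give
$$\Gamma_n\succeq J^0-o_P(1)I.\tag{15}$$

Now take the slicings at the dyadic quantiles of $Y$. Their matrices $J^0$ increase, so their null spaces decrease and eventually stabilize. By the last term of (4), a vector $v$ in all these null spaces satisfies $V_jv=v$ for every dyadic slice. Martingale convergence gives $\operatorname{Var}(T\mid Y)v=v$, so $v=0$ by Condition 3.

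Hence some $J^0$ is positive definite, and $P(\Gamma_n\succeq\eta I)\to1$ for some $\eta>0$. Part (c) follows from (15) and Appendix B.3.

*Step 3: Conclusion.* Put
$$\mathcal N_n=n^{-1/2}\sum_iu_is_i^\top\Gamma_n^{-1/2}.$$
On the negligible event where this is undefined, use an independent standard normal matrix. Given $\mathcal F$, the matrix $\mathcal N_n$ is standard normal, so it is independent of $\Gamma_n$.

With probability tending to one, $\Psi\preceq(1+2/\eta)\Gamma_n$. Therefore (14) gives
$$\Gamma_n^{-1/2}\hat{\mathbf J}_{11}\Gamma_n^{-1/2}=I+o_P(1),\qquad\sqrt n\,\hat{\mathbf J}_{21}\Gamma_n^{-1/2}=\mathcal N_n+o_P(1).\tag{16}$$
Lemma 3(ii) applies with $N=\hat\Sigma$. Combining (16) with (10) gives (a), and combining it with (11) gives (b). $\square$

## Appendix E. Proof of Theorem 5

Let $\mathcal L_n$ consist of the functions that are polynomials in $x$ of degree at most $r$ on each sample slice. We write $P$ and $\|\cdot\|$ for the population expectation and $L^2$ norm, with the slices held fixed. Since $H=n^{o(1)}$, all slices have probability at least $1/(2H)$, with probability tending to one.

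*Step 1: Uniform bounds.* For a nonzero polynomial $\pi$ of degree at most $r$ in a standard normal vector,
$$P(|\pi|\le\delta\|\pi\|)\le C_0r\delta^{1/r},\qquad\|\pi\|_{L^4}\le3^{r/2}\|\pi\|,\qquad\|\partial_j\pi\|\le\sqrt r\|\pi\|,$$
where $C_0$ is universal. The first bound is due to Carbery and Wright (2001), the second is hypercontractivity (Janson, 1997), and the third follows from the Hermite expansion.

Take $\delta=(4C_0rH)^{-r}$. Whatever the link, the first bound gives
$$P\{\pi^21(Y\in S_h)\}\ge\frac{\delta^2}{4H}\|\pi\|^2=n^{-o(1)}\|\pi\|^2.$$

For any square integrable $\pi$, symmetrization, ordering by $Y$ and Doob's inequality give
$$E\sup_S\big|(P_n-P)\{\pi1(Y\in S)\}\big|^2\le C_1\|\pi\|^2/n,$$
where $S$ ranges over intervals and $C_1$ is universal. Apply this to the orthonormal Hermite polynomials of degree at most $2r$, of which there are at most $(2r+1)^p$. Together with the preceding bounds, it gives, uniformly over $\chi,\chi'\in\mathcal L_n$,
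$$|(P_n-P)\chi\chi'|\le\epsilon_n\|\chi\|\|\chi'\|,\quad|(P_n-P)\nabla\chi|\le\epsilon_n\|\chi\|,\quad|P\nabla\chi|\le n^{o(1)}\|\chi\|,\tag{17}$$
where $\epsilon_n=O_P(n^{-1/2+o(1)})$. In particular, (7) is defined with probability tending to one.

*Step 2: Expansion.* Let $\phi$ and $\psi$ be the population and sample representers in $\mathcal L_n$. Since $\|\phi_j\|^2=P\partial_j\phi_j$, (17) gives $\|\phi_j\|\le n^{o(1)}$. Also
$$P_n\{(\psi_j-\phi_j)\chi\}=(P_n-P)(\partial_j\chi-\phi_j\chi).$$
Taking $\chi=\psi_j-\phi_j$ shows that the last term in (8) is $O_P(n^{-1+o(1)})$.

By Stein's identity, the second block of $\phi$ is $U$. Integration over $U$ preserves $\mathcal L_n$ and commutes with $\nabla_T$, so the first block does not involve $U$. Write that block as $T-s_n$, and put $\Gamma_n=P_n(s_ns_n^\top)$. The function $s_n$ depends on the sample only through the slices.

As in Appendix B.2, equations (8), (9) and (17) give $\hat{\mathbf J}_{22}=o_P(n^{-1/2})$ and
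$$\hat{\mathbf J}_{21}=P_n(Us_n^\top)+o_P(n^{-1/2}),\qquad\hat{\mathbf J}_{11}=P(s_ns_n^\top)+o_P(1)=\Gamma_n+o_P(1).$$

*Step 3: Coverage.* Let $s^{(k)}$ be the corresponding population function for degree $k$ and $2^k$ equally probable slices. Put $J^{(k)}=P(s^{(k)}s^{(k)\top})$. The comparison in Step 2 of Appendix D, applied to this fixed representer, gives
$$\Gamma_n\succeq J^{(k)}-o_P(1)I\quad\text{for every fixed }k.\tag{18}$$

The matrices $J^{(k)}$ increase. If all were singular, they would share a null vector, which after a rotation we may take to be the first coordinate vector. The analogue of (13) would then give
$$E\{1(Y\in S)(T_1\pi-\partial_1\pi)\}=0$$
for every polynomial $\pi(T)$ and every dyadic slice $S$.

The operator $t_1-\partial_1$ raises the first index of a Hermite polynomial. Hence every Hermite coefficient of $P(Y\in S\mid T)$ that involves $T_1$ would vanish. The conditional distribution of $Y$ would then not depend on $T_1$, contradicting the minimality of $\mathcal S$.

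Thus some $J^{(k)}$ is positive definite. Now (16) holds, and Step 3 of Appendix D proves (a) and (b).

*Step 4: Efficiency.* Suppose that $\mathcal I$ is finite. For $\chi=1(Y\in S)\pi(T)$, integration by parts in $t$ gives
$$E(\ell\chi)=E(T\chi-\nabla_T\chi),$$
where all terms are integrable by Cauchy–Schwarz. So $s_n$ and $s^{(k)}$ are orthogonal projections of $\ell$, and $P(s_ns_n^\top)\preceq\mathcal I$.

Products of dyadic slice indicators and polynomials span a dense subspace of $L^2(Y,T)$, so $J^{(k)}\to\mathcal I$. With (18), this gives $\Gamma_n\to\mathcal I\succ0$ in probability. Conclusion (a) now gives the stated limit. $\square$
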